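# Fishing the line: uniqueness and boundary concentration in the optimal harvesting of an undepleted stock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the harvesting of a diffusing logistic population outside a marine park, with a linear cost and a bound on the total effort at each time. Coclite and Garavello conjectured that the optimal effort has a singular part on the border of the park. We prove this for their example. We also treat an explicit class of data for which the optimal stock stays above one third of the carrying capacity. The class requires a large enough initial stock and either a high cost or a moderate fleet, and it restricts the horizon unless the stock bound reaches one half. In this class, in any dimension, the optimal measure is unique, and its singular part is absolutely continuous with respect to the harmonic measure of the park. For a homogeneous, profitable fishery in the class, the singular part is nonzero if the initial stock is constant and the domain is smooth, convex, and of dimension at most three. With the bound one half, it is also nonzero for long horizons in every Lipschitz domain, and every part of the border with positive harmonic measure then receives a positive share of the effort. The constant one third is sharp for uniqueness.

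**Key words.** optimal control, measure-valued strategies, marine reserves, harmonic measure, turnpike

**AMS subject classifications.** 35Q93, 35K57, 49K20, 49N60, 49N90

## 1. Introduction

Let $\varphi(t,x)$ be the density of a fish population in a bounded region $\Omega\subset\mathbb R^N$. Fishing is allowed on a closed set $D\subset\overline\Omega$ and forbidden in the park $P=\overline\Omega\setminus D$. The two meet along the border $\Gamma=D\cap\overline P$. If a company distributes its effort at time $t$ according to a measure $\mu_t$, the density solves
$$
\partial_t\varphi=\Delta\varphi+g(\varphi)-\varphi\mu_t,\qquad \partial_\nu\varphi|_{\partial\Omega}=0,\qquad \varphi(0)=\varphi_0. \tag{1.1}
$$
Here $g(\varphi)=\alpha(x)\varphi(h(x)-\varphi)$, and $h$ is the carrying capacity. The company maximizes its catch minus its expenses,
$$
J(\mu)=\int_0^T\!\!\int_D(\varphi-c)\,d\mu_t\,dt,\qquad\text{subject to}\quad \mu_t\ge0,\quad\mu_t(P)=0,\quad\mu_t(D)\le B. \tag{1.2}
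$$
The constant $c$ is the cost of a unit of effort, and $B$ is the size of the fleet.

Coclite and Garavello [11] constructed relaxed maximizers for a class of problems of this type. On the basis of simulations for (1.2), they conjectured that the optimal measure is singular along $\Gamma$ [11, subsection 5.1]. Ecologists call the gathering of boats at the edge of a reserve *fishing the line* [18]. The conjecture says that a positive amount of the optimal effort lies exactly on that edge. Weak compactness cannot distinguish such a measure from a thin layer of effort, and $J$ is not concave in general.

We work under an explicit hypothesis (H.3), which keeps the optimal stock above $h/3$. For constant $\alpha,h$ and $h/2\le\varphi_0\le h$, it holds for every $T$ as soon as
$$
c\ge\frac h2\quad(B\text{ arbitrary})\qquad\text{or}\qquad \frac B{|D|}<\frac\alpha4\Big(\inf\varphi_0-\frac h2\Big)\quad(c\text{ arbitrary}). \tag{1.3}
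$$
Under (H.3) we prove the following.

- The optimal strategy exists and is unique (Theorem 3.1). At almost every time it is a function plus a measure on $\Gamma$ that has a density with respect to harmonic measure (Theorem 4.1). The habitat may be heterogeneous and the park irregular.
- If $\alpha,h,\varphi_0$ are constant, $\Omega$ is smooth and convex, and $N\le3$, then the optimal strategy charges $\Gamma$ unless fishing is never profitable (Theorem 4.2).
- Suppose that $\alpha,h$ are constant, $c<h$, and the stock bound in (H.3) is at least $h/2$, as in (1.3). Then, away from the ends of the season, the optimal strategy is exponentially close in total variation to a stationary measure. This measure charges every subset of $\Gamma$ of positive harmonic measure (Theorem 5.1). Neither convexity nor a bound on $N$ is needed.

The example of [11] does not satisfy (H.3), and we prove the conjecture for it by an additional estimate (Theorem 6.1). Uniqueness fails below $h/3$ (Proposition 6.2). We do not decide the conjecture for a depleted stock, for a large fleet with a low cost, or for short horizons outside the setting of Theorems 4.2 and 6.1.

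Measure-valued harvesting strategies go back to Bressan and Shen [3], who studied the stationary problem on an interval. In [4] they gave a stationary example with atoms at the discontinuities of the cost. The stationary multidimensional problem is studied in [2, 5, 10], and bounded controls in [23]. The closest time-dependent result is that of Coclite, Garavello, and Spinolo [12], who proved uniqueness on an interval among strategies of small total mass. For mean field models with diffusing fishermen, uniqueness and long-time behavior are studied in [1, 19, 20, 21]. In particular, [20] points out the role of the sign of the function called $q$ below, and finds multiple stationary critical points when resources are scarce.

Several of our tools come from earlier work. The logarithmic change of variable and the removal of unprofitable effort are used in [11], and the relative entropy of the stock appears in [1, 21]. We read the optimality system as a mean field game with a density constraint, in which $\mu$ is the pressure. This allows us to use the monotonicity argument of Lasry and Lions [22], time translations as in [8], and the long-time method of [7]. The argument for convex domains is related to that of Casten and Holland [9] and to the convexity of entropy along Schrödinger bridges [13].

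Section 2 treats the state and adjoint equations, and section 3 proves existence and uniqueness. The singular part is studied in section 4 and long horizons in section 5. Section 6 contains the two examples.

## 2. The state and adjoint equations with measure-valued coefficients

The following hypotheses are in force throughout.

**(H.1)** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected open set with Lipschitz boundary. The set $D\subset\overline\Omega$ is closed, $|D|>0$, and $|\Gamma|=0$.

**(H.2)** $\alpha,h,\varphi_0\in L^\infty(\Omega)$ have positive infima, and $c,B$ are positive constants.

We set
$$
\alpha_*=\inf\alpha,\qquad \varphi_*=\min\{\inf h,\inf\varphi_0\},\qquad M=\max\{\sup h,\sup\varphi_0\},
$$
and write $f=\alpha(h-\varphi)$ and $g'=\alpha(h-2\varphi)$. Let $V=H^1(\Omega)$, $V_b=V\cap L^\infty(\Omega)$, and $L^2V=L^2(0,T;V)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. The operators $\Delta$ and $\operatorname{div}$ are taken in duality with $V_b$, so they include the no-flux condition. Double integrals are over time and space, and $C,\gamma$ denote positive constants.

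We use the $H^1(\Omega)$-capacity on $\overline\Omega$, and "q.e." means outside a set of capacity zero. Let $\mathcal M_0$ be the set of finite nonnegative measures that vanish on such sets. We recall from [16, Chapter 2] that:

- elements of $V$ have quasi-continuous representatives, and sequences converging fast enough in $V$ converge q.e.;
- nonnegative elements of $V'$ belong to $\mathcal M_0$;
- each measure in $\mathcal M_0$ is an increasing limit of measures in $V'$;
- each Borel set of positive capacity carries a nonzero measure in $\mathcal M_0$.

Elements of $L^2V$ are represented by Borel functions that are quasi-continuous in $x$ for a.e. $t$.

**Definition 2.1.** A *strategy* is a weakly measurable map $t\mapsto\mu_t$ with values in
$$K=\{\eta\in\mathcal M_0:\ \eta(P)=0,\ \eta(D)\le B\}.$$
We identify it with the measure $d\mu_t\,dt$. Solutions are sought in the class $\mathcal X$ of bounded $a\in L^2V$ such that $\partial_ta=A+\sigma_t^+-\sigma_t^-$, where $A\in L^2(0,T;V')$ and $\sigma_t^\pm\in\mathcal M_0$ are measurable families with integrable mass.

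This is the class of controls proposed in [11, Remark 3.2]. The condition $\mu_t\in\mathcal M_0$ gives a meaning to $\varphi\mu_t$ when $\varphi(t)\in V_b$. The next lemma is of a standard type; compare [15].

**Lemma 2.2.** *(i) Let $\sigma_t\in\mathcal M_0$ have integrable mass. If $a_n$ is uniformly bounded and $a_n\rightharpoonup a$ in $L^2V$, then $\iint a_n\,d\sigma\to\iint a\,d\sigma$. If also $a_n\to a$ in $L^2((0,T)\times\Omega)$, then $a_n\to a$ in $L^1(\sigma)$.*

*(ii) If $a_1,\dots,a_l\in\mathcal X$ and $\Phi\in C^{1,1}$, then $\Phi(a)\in\mathcal X$ and $\partial_t\Phi(a)=\sum_i\partial_i\Phi(a)\,\partial_ta_i$. Moreover, $\mathcal X\subset C([0,T];L^2(\Omega))$.*

*Proof.* (i) If the convergence in $L^2V$ is strong, a subsequence converges q.e. for a.e. $t$, and dominated convergence applies. Mazur's lemma gives the weak case. For the last claim, note that $|a_n-a|\rightharpoonup0$ in $L^2V$.

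(ii) Write the chain rule for the time mollifications $a^\varepsilon$, and test it with $\theta(t)\xi(x)$, where $\theta\in C_c^\infty(0,T)$ and $\xi\in V_b$. Then $\partial_ta_i$ acts on $(\partial_i\Phi(a^\varepsilon)\theta\xi)^\varepsilon$. These functions are uniformly bounded and converge weakly in $L^2V$, so (i) gives the formula.

By this formula and (i), the function $t\mapsto\|a(t+\tau)-a(t)\|^2$ tends to zero in $W^{1,1}$, hence uniformly, as $\tau\to0$. This gives continuity. ∎

Together with (1.1) we consider the adjoint problem
$$
-\partial_tq=\Delta q-g'(\varphi)(1-q)-q\mu_t,\qquad q(T)=1. \tag{2.1}
$$
We put $p=1-q$ and $\rho=\varphi q$. Thus $p$ is the value of a fish left in the sea, and $\rho$ is the marginal return of effort.

**Lemma 2.3.** *For each strategy, (1.1) has a unique solution $\varphi\in\mathcal X$ and (2.1) has a unique solution $q\in\mathcal X$. Moreover:*

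*(i) $0\le\varphi\le M$ and $q\le1$;*

*(ii) a smaller strategy has a larger state;*

*(iii) if $m\le\varphi_*$ and $\varphi\ge m$ holds $\mu$-a.e., then $\varphi\ge m$.*

*Proof.* Consider first $\partial_ta-\Delta a+a\mu_t=G$, with $G$ and $a(0)$ bounded. Use the implicit Euler scheme with step $\tau$, in which $a^j$ minimizes
$$
\tau^{-1}\|a-a^{j-1}-\tau G^j\|^2+\|\nabla a\|^2+\int a^2\,d\mu^j .
$$
Here $G^j$ and $\mu^j$ are averages over the $j$th step. Truncation gives $\|a^j\|_\infty\le\|a^{j-1}\|_\infty+\tau\|G^j\|_\infty$, and testing with $a^j$ gives a bound in $L^2V$. By Lemma 2.2(i), a weak limit is a solution. It satisfies $\|a(t)\|_\infty\le\|a(0)\|_\infty+\int_0^t\|G\|_\infty$.

Picard iteration in $L^\infty$ now handles right-hand sides that are Lipschitz in $a$. This covers (2.1), and also (1.1) once $g$ is truncated outside $[0,M]$.

Uniqueness and (ii) follow from Gronwall's lemma after testing the equation for a difference with its positive part. For (i), test with $\varphi^-$, $(\varphi-M)^+$, and $(q-1)^+$. For (iii), test with $(m-\varphi)^+$, which vanishes $\mu$-a.e., and use $g\ge0$ on $[0,m]$. ∎

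Let $Y(\mu)=\iint\varphi\,d\mu$ be the total catch.

**Lemma 2.4.** *If $\mu,\tilde\mu$ are strategies and $\psi=\tilde\varphi-\varphi$, then*
$$
Y(\tilde\mu)-Y(\mu)=\iint\tilde\varphi q\,d(\tilde\mu-\mu)-\iint\alpha p\psi^2. \tag{2.2}
$$
*If $\mu$ maximizes $J$ among strategies with values in a convex set $K'\subset K$, then, for every $\eta\in K'$ and a.e. $t$,*
$$
\int(\rho(t)-c)\,d\eta\le\int(\rho(t)-c)\,d\mu_t. \tag{2.3}
$$

*Proof.* We have
$$
\partial_t\psi-\Delta\psi+\psi\mu=g'\psi-\alpha\psi^2-\tilde\varphi(\tilde\mu-\mu),\qquad -\partial_tp-\Delta p+p\mu=g'p+\mu .
$$
Integrating $\frac d{dt}\int p\psi$ over $(0,T)$ gives (2.2).

Now replace $\tilde\mu$ by $\mu+\varepsilon(\tilde\mu-\mu)$. The energy estimate gives $\|\psi\|_{L^2V}^2\le C\varepsilon\iint|\psi|\,d(\mu+\tilde\mu)$. Hence $\psi\to0$ in $L^2V$, and then $\|\psi\|^2_{L^2V}=o(\varepsilon)$ by Lemma 2.2(i). By (2.2), the derivative of $J$ at $\varepsilon=0$ is $\iint(\rho-c)\,d(\tilde\mu-\mu)$. To obtain (2.3), take $\tilde\mu_t=\eta$ on an arbitrary measurable set of times and $\tilde\mu_t=\mu_t$ elsewhere. ∎

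## 3. Existence and uniqueness of the optimal strategy

We add the following hypothesis.

**(H.3)** There is a constant $m$ with $\frac13\sup h<m\le\varphi_*$ such that

(a) either $c\ge m$, or $\displaystyle \frac B{|D|}<\frac{\alpha_*m(\varphi_*-m)}{\varphi_*+M}$;

(b) $(1-m/M)\exp\big(T\|\alpha(h-2m)^+\|_\infty\big)<1$.

Condition (b) holds for every $T$ if $m\ge\frac12\sup h$. Our aim in this section is the next theorem.

**Theorem 3.1.** *Assume (H.1)–(H.3). Then $J$ has exactly one maximizer $\mu$ among all strategies, and every maximizing sequence converges weakly-∗ to it. The triple $(\varphi,q,\mu)$ is a complete extremal in the sense below. In particular, $\varphi\ge m$.*

The lemmas do not use (H.3). In them we only fix constants $m\in(\frac13\sup h,\varphi_*]$ and $\delta>0$.

**Definition 3.2.** Let $K'\subset K$. A *$K'$-extremal* on a time interval is a solution $(\varphi,q,\mu)$ of the differential equations in (1.1) and (2.1) such that
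$$m\le\varphi\le M,\qquad\delta\le q\le1,$$
and such that, for a.e. $t$, $\mu_t\in K'$ and (2.3) holds for all $\eta\in K'$. An *extremal* is a $K$-extremal. It is *complete* if the interval is $[0,T]$, $\varphi(0)=\varphi_0$, and $q(T)=1$.

Let $\kappa(t)$ be the least number $\ge c$ such that $\rho(t)\le\kappa(t)$ q.e. on $D$. The supremum over $K$ of the left side of (2.3) is $B(\kappa-c)$. For $K'=K$, condition (2.3) is therefore equivalent to
$$
\rho(t)=\kappa(t)\quad\mu_t\text{-a.e.},\qquad(\kappa(t)-c)(B-\mu_t(D))=0. \tag{3.1}
$$

Set $w=\log\varphi$ and $v=\log q$. The chain rule gives
$$
\partial_tw=\Delta w+|\nabla w|^2+f-\mu,\qquad-\partial_tv=\Delta v+|\nabla v|^2+k-\mu, \tag{3.2}
$$
$$
\partial_t\rho=-\Delta\rho+2\operatorname{div}(\rho\nabla w)+S=\Delta\rho-2\operatorname{div}(\rho\nabla v)+S, \tag{3.3}
$$
where
$$k=g'(\varphi)(1-1/q),\qquad S=\alpha\varphi(h-2\varphi+\rho).$$
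The measure does not appear in (3.3).

The proof has three steps:

- a concavity inequality shows that a complete extremal with $\kappa\ge m$ is the only maximizer;
- a monotonicity formula gives regularity in time, and with it compactness;
- an extremal is obtained as a limit of maximizers over smaller sets of controls.

**Lemma 3.3.** *Let $\mu,\tilde\mu$ be strategies with $\varphi,\tilde\varphi\ge m$ and $q\ge\delta$. Then*
$$
Y(\tilde\mu)-Y(\mu)\le\iint\rho\,d(\tilde\mu-\mu)-\gamma\|\tilde w-w\|_{L^2V}^2, \tag{3.4}
$$
*where $\gamma>0$ is independent of the two strategies.*

*Proof.* Put $\zeta=\tilde w-w$, $\psi=\tilde\varphi-\varphi$, and $H=e^\zeta-1-\zeta\ge0$. By (3.2),
$$
\partial_tH=\Delta H+2\nabla w\cdot\nabla H-|\nabla\zeta|^2-(e^\zeta-1)(\alpha\psi+\tilde\mu-\mu).
$$
Since $\rho(e^\zeta-1)=q\psi$, the first form of (3.3) gives
$$
\frac d{dt}\int\rho H=\int\big(SH-\rho|\nabla\zeta|^2-\alpha q\psi^2\big)-\int q\psi\,d(\tilde\mu_t-\mu_t).
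$$
We integrate in time and use (2.2):
$$
Y(\tilde\mu)-Y(\mu)-\iint\rho\,d(\tilde\mu-\mu)=-\int(\rho H)(T)+\iint\big(SH-\alpha\psi^2-\rho|\nabla\zeta|^2\big). \tag{3.5}
$$
The inequality $z-1-\log z\le(z-1)^2/(2\min\{1,z\})$ gives $\varphi H\le\psi^2/(2m)$. Since $\rho\le\varphi$, we also have $S\le\alpha\varphi(h-m)$. Therefore
$$SH-\alpha\psi^2\le-\alpha\,\frac{3m-h}{2m}\,\psi^2 .$$
As $|\psi|\ge m|\zeta|$ and $\rho\ge m\delta$, (3.4) follows. ∎

**Lemma 3.4.** *Let $(\varphi,q,\mu)$ be a complete extremal with $\kappa\ge m$. Then $\mu$ is the unique maximizer of $J$, and every maximizing sequence converges weakly-∗ to $\mu$.*

*Proof.* Decreasing $m$ slightly, we may assume that $\kappa\ge m+\varepsilon$ for some $\varepsilon>0$. For a strategy $\tilde\mu$, let $L(\tilde\mu)=\iint(\tilde\varphi-\kappa)\,d\tilde\mu$. By (3.1),
$$J(\tilde\mu)-J(\mu)\le L(\tilde\mu)-L(\mu).$$
Let $\mu'=\mathbf 1_{\{\tilde\varphi\ge m\}}\tilde\mu$. By Lemma 2.3, its state satisfies $\varphi'\ge\tilde\varphi$, and hence $\varphi'\ge m$. Thus $L(\tilde\mu)\le L(\mu')-\varepsilon\iint d(\tilde\mu-\mu')$. Moreover, $\iint(\rho-\kappa)\,d(\mu'-\mu)\le0$. Applying (3.4) to $\mu'$, we obtain
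$$
J(\tilde\mu)+\varepsilon\iint d(\tilde\mu-\mu')+\gamma\|w'-w\|^2_{L^2V}\le J(\mu).
$$
So $\mu$ is optimal.

Along a maximizing sequence, $\tilde\mu-\mu'\to0$ and $w'\to w$ in $L^2V$. The first equation in (3.2) and the bound on the mass then give $\mu'\rightharpoonup\mu$. Applied to a constant sequence, this proves uniqueness. ∎

For two $K'$-extremals, indexed by 1 and 2, write
$$\zeta=w_2-w_1,\qquad\chi=v_2-v_1,\qquad r=\rho_2-\rho_1.$$

**Lemma 3.5.** *With constants independent of $K'$ and of the interval,*
$$
\frac d{dt}\int r\zeta\le-\gamma\|\zeta\|_V^2,\qquad
-\frac d{dt}\int r\chi\le-\gamma\|\chi\|_V^2+C\|\zeta\|^2+C_0\|\chi\|^2. \tag{3.6}
$$
*If $m\ge\frac12\sup h$, one can take $C_0=0$.*

*For every $K'$-extremal, $w$ and $v$ belong to $H^1(I;V)$ on each compact interval $I$ interior to the interval of definition. The bound depends only on the data, $m$, $\delta$, the length of $I$, and a lower bound for its distance from the endpoints.*

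*Proof.* By (2.3), $\int r\,d(\mu_{2,t}-\mu_{1,t})\ge0$. Hence (3.2) and the two forms of (3.3) give
$$
\frac d{dt}\int r\zeta\le\int\big(R_1-(\rho_1+\rho_2)|\nabla\zeta|^2\big),\qquad
-\frac d{dt}\int r\chi\le\int\big(R_2-(\rho_1+\rho_2)|\nabla\chi|^2\big),
$$
where
$$R_1=r(f_2-f_1)+\zeta(S_2-S_1),\qquad R_2=r(k_2-k_1)-\chi(S_2-S_1).$$
With $\psi=\varphi_2-\varphi_1$, we have
$$
R_1/\alpha=\rho_2(\zeta\varphi_2-\psi)+\rho_1(\psi-\zeta\varphi_1)+\zeta\psi(h-2\varphi_1-2\varphi_2).
$$
The first two brackets are nonnegative, and $\rho_i\le\varphi_i$. Thus
$$
R_1/\alpha\le-\psi^2+\zeta\psi(h-\varphi_1-\varphi_2)\le-m(3m-h)\zeta^2 .
$$
Also $|R_2|\le C(\zeta^2+\chi^2)$, and (3.6) follows.

Suppose that $m\ge\frac12\sup h$, so that $g'\le0$. If $\varphi_2=\varphi_1$, then $r(k_2-k_1)\le0$ and $\chi(S_2-S_1)\ge\alpha_*m^2\delta\chi^2$. In general, replacing $\varphi_2$ by $\varphi_1$ changes $R_2$ by at most $C|\zeta|(|\zeta|+|\chi|)$. Hence $R_2\le-\gamma\chi^2+C\zeta^2$, and we may take $C_0=0$.

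For the last claim, let the second extremal be the translate of the first by a small time $\tau>0$. Let $\theta(t)$ be a cutoff equal to 1 on $I$. Testing (1.1) and (2.1) with $\varphi$ and $q$ bounds both functions locally in $L^2V$. By (3.3), $\partial_t\rho$ is then locally bounded in $L^2V'$. Hence $\|r\|_{L^2(\operatorname{supp}\theta;V')}\le C\tau$.

Multiplying the first inequality in (3.6) by $\theta^2$ and integrating gives $\|\theta\zeta\|_{L^2V}\le C\tau$. Next, $r=\ell(\zeta+\chi)$ with $m\delta\le\ell\le M$, so $m\delta\chi^2\le2r\chi+M\zeta^2$. Therefore
$$
\iint\theta^2\chi^2\le C\tau\|\theta\chi\|_{L^2V}+C\tau^2 .
$$
The second inequality in (3.6), multiplied by $\theta^2$, now gives $\|\theta\chi\|_{L^2V}\le C\tau$. ∎

Fix a sequence $(\eta_j)$ that is dense in $K\cap V'$ for the norm of $V'$.

**Lemma 3.6.** *Let $(\varphi_n,q_n,\mu_n)$ be $K_n$-extremals, defined for large $n$ on each compact part of an open interval $I$. Suppose that each $\eta_j$ belongs to $K_n$ for large $n$, and that $w_n\to w$ in $L^2_{\rm loc}(I;V)$. Then a subsequence converges weakly to an extremal on $I$ with state $\varphi=e^w$.*

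*Proof.* By Lemma 3.5 we may assume, locally in time, that $\partial_t\varphi_n\rightharpoonup\partial_t\varphi$ in $L^2$, and that $q_n\to q$ strongly in $L^2$ and weakly in $L^2V$. The functional $\beta=-\partial_t\varphi+\Delta\varphi+g(\varphi)$ is the limit of $\varphi_n\mu_n$. Hence $\beta_t$ is a nonnegative element of $V'$ for a.e. $t$. Define $\mu_t=\beta_t/\varphi(t)\in\mathcal M_0$.

Let $a_n$ be uniformly bounded and supported in a fixed compact set of times, with $a_n\to a$ strongly in $L^2$ and weakly in $L^2V$. Then
$$
\iint a_n\,d\mu_n=\iint\Big[(g(\varphi_n)-\partial_t\varphi_n)\frac{a_n}{\varphi_n}-\nabla\varphi_n\cdot\nabla\frac{a_n}{\varphi_n}\Big]\longrightarrow\iint a\,d\mu, \tag{3.7}
$$
because each product has one strongly convergent factor.

The choices $a_n=\theta(t)\xi(x)$ and $a_n=\theta\xi q_n$ show that $\mu_t\in K$ and that $q$ solves the adjoint equation. The choice $a_n=\theta(\rho_n-c)$, with $\theta\ge0$, gives (2.3) for every $\eta_j$. It extends to $K\cap V'$ by density, and to $K$ by increasing approximation. ∎

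**Lemma 3.7.** *Let $c\ge m$. Suppose that $\int_0^T\|g'(\varphi)^+\|_\infty\,dt\le\Lambda$ for every strategy with $\varphi\ge m$, and that $\delta=1-(1-m/M)e^\Lambda>0$. Then a complete extremal exists.*

*Proof.* Put
$$\sigma=\sum_{j\ge1}\frac{2^{-j}\eta_j}{1+\|\eta_j\|_{V'}}\in K\cap V',\qquad K_n=\{\eta\in K:\eta\le n\sigma\}.$$
Consider a maximizing sequence of $K_n$-valued strategies. Along a subsequence, their densities converge weakly-∗ in $L^\infty(d\sigma\,dt)$. Their states are bounded in $L^2V\cap H^1(0,T;V')$, so a subsequence converges in $L^2$. By Lemma 2.2(i) it also converges in $L^1(d\sigma\,dt)$. We can therefore pass to the limit in (1.1) and in $J$, and we obtain a $K_n$-valued maximizer $\mu_n$.

Since $K_n\subset V'$ is separable, (2.3) holds for a.e. $t$ and all $\eta\in K_n$. The choice $\eta=\mathbf 1_{\{\rho_n\ge c\}}\mu_{n,t}$ shows that $\rho_n\ge m$ holds $\mu_n$-a.e. Hence $\varphi_n\ge m$ and $p_n\le1-m/M$ hold $\mu_n$-a.e. By Lemma 2.3(iii), $\varphi_n\ge m$.

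Set $b(t)=\|g'(\varphi_n(t))^+\|_\infty$ and $\bar p(t)=(1-m/M)\exp\int_t^Tb$. Then
$$(-\partial_t-\Delta)(p_n-\bar p)\le b\,(p_n-\bar p)+q_n\mu_n .$$
Testing with $(p_n-\bar p)^+$, which vanishes $\mu_n$-a.e., gives $p_n\le\bar p$. Thus $q_n\ge\delta$, and we have a $K_n$-extremal.

For $l>n$, (3.4) and (2.3) give $\gamma\|w_l-w_n\|^2_{L^2V}\le J(\mu_l)-J(\mu_n)$. The sequence $J(\mu_n)$ is nondecreasing and bounded. Hence $w_n$ converges in $L^2V$, and Lemma 3.6 applies on $(0,T)$.

The bounds in $L^2V$ hold on the whole interval. Moreover, for $\xi\in V_b$ the equations give
$$\Big|\int(\varphi_n(t)-\varphi_0)\xi\Big|+\Big|\int(q_n(T-t)-1)\xi\Big|\le C_\xi\sqrt t .$$
The limit is therefore complete. ∎

*Proof of Theorem 3.1.* If $c\ge m$, apply Lemma 3.7 with $\Lambda=T\|\alpha(h-2m)^+\|_\infty$, and then Lemma 3.4.

If $c<m$, take the complete extremal that Lemma 3.7 provides for the cost $m$. By (1.1) and (3.3),
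$$
\frac d{dt}\int(\varphi-\rho)=\int\alpha\varphi(\varphi-\rho)-\int\varphi\,d\mu_t\ge\alpha_*m\int(\varphi-\rho)-MB .
$$
The chain rule, applied to convex approximations of the positive part, also gives
$$
\frac d{dt}\int(\varphi_*-\varphi)^+\le\varphi_*B-\alpha_*m\int(\varphi_*-\varphi)^+ .
$$
The first integral vanishes at $t=T$ and the second at $t=0$. Hence, by (H.3)(a),
$$
\frac1{|D|}\int_D\rho(t)\ge\varphi_*-\frac{(\varphi_*+M)B}{\alpha_*m|D|}>m .
$$
Thus $\kappa>m$ and $\mu_t(D)=B$. So (3.1) also holds for the cost $c$, with the same $\kappa$, and Lemma 3.4 applies. ∎

## 4. Concentration on the border of the park

Let $V_0=\{a\in V:a=0\text{ q.e. on }D\}$. For Lipschitz $\xi$, let $\mathcal H\xi$ minimize $\|\nabla a\|$ over $\xi+V_0$. The map $\mathcal H$ is linear and order preserving, and $\mathcal H1=1$. The *balayage* of $F\in L^1(\Omega)$ is the measure defined by
$$
\int\xi\,d\operatorname{Bal}(F)=\int_\Omega F\,\mathcal H\xi\,dx .
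$$
The map $\operatorname{Bal}$ preserves order and total mass, and $\|\operatorname{Bal}(F)\|_{TV}\le\|F\|_{L^1}$.

If $\xi$ vanishes near $\Gamma$, then $\mathcal H\xi=\xi\mathbf 1_D$. Hence
$$\operatorname{Bal}(F)=F\mathbf 1_D\,dx+\operatorname{Bal}(F\mathbf 1_P),$$
and the last term is carried by $\Gamma$.

We call $\omega=\operatorname{Bal}(\mathbf 1_P)$ the *harmonic measure* of the park. It is the usual harmonic measure, with reflection on $\partial\Omega$, integrated over the pole. If $P$ is a Lipschitz domain compactly contained in $\Omega$, then $\omega$ has the same null sets as surface measure [14]. By monotone convergence, $\operatorname{Bal}(F\mathbf 1_P)\ll\omega$ for $F\ge0$, and the two measures have the same null sets if $F>0$ a.e.

This section proves two theorems.

**Theorem 4.1.** *Assume (H.1)–(H.3). For a.e. $t$, the optimal strategy has the form*
$$\mu_t=u_t\,dx+\vartheta_t\,\omega,\qquad u_t\in L^1(D),\quad\vartheta_t\in L^1(\Gamma,\omega).$$

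**Theorem 4.2.** *Assume (H.1)–(H.3). Suppose that $\alpha,h,\varphi_0$ are constant, $\Omega$ is smooth and convex, $N\le3$, and $P\ne\emptyset$. Let $\hat\varphi(t)$ be the solution without fishing. If $\max_{[0,T]}\hat\varphi>c$, then the optimal strategy satisfies*
$$\int_0^T\mu_t(\Gamma)\,dt>0 .$$

If $\hat\varphi\le c$, then $J\le0$ and it is optimal not to fish. The proofs below use (H.3) only through the existence of a complete extremal. Both conclusions therefore hold for every complete extremal.

Given an extremal, set
$$
s=\log(\rho/\kappa),\qquad F=\tfrac12\big(|\nabla w|^2+|\nabla v|^2+f+k-\partial_tw+\partial_tv\big).
$$
By Lemma 3.5, $F(t)\in L^1(\Omega)$ for a.e. $t$. Adding the equations (3.2) and using (3.1), we find, for a.e. $t$,
$$
\mu_t=\tfrac12\Delta s+F,\qquad s^+\in V_0,\qquad s=0\quad\mu_t\text{-a.e.} \tag{4.1}
$$

*Proof of Theorem 4.1.* We argue as in Kato's inequality for measures [6]. Let $\xi\ge0$ be Lipschitz, and let $\Phi_\varepsilon(s)=\min\{1,(1+s/\varepsilon)^+\}$. Test (4.1) with $\Phi_\varepsilon(s)\mathcal H\xi$, which equals $\xi$ $\mu_t$-a.e. The term containing $\Phi'_\varepsilon$ is nonpositive. Dropping it and letting $\varepsilon\to0$ gives
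$$
\int\xi\,d\mu_t\le-\frac12\int\nabla s^+\cdot\nabla\mathcal H\xi+\int_{\{s\ge0\}}F\,\mathcal H\xi .
$$
The first integral on the right vanishes because $s^+\in V_0$. Thus
$$
\mu_t\le\operatorname{Bal}\big(F^+\mathbf 1_{\{s\ge0\}}\big), \tag{4.2}
$$
which proves the theorem. ∎

For Theorem 4.2 we need an elliptic lemma. Let $H^2_\nu$ be the space of $H^2(\Omega)$ functions with zero normal derivative.

**Lemma 4.3.** *Let $\Omega$ be smooth and $N\le3$.*

*(i) If $a\in V_b$ and $|\Delta a|\le|\nabla a|^2+G$ with $0\le G\in L^2(\Omega)$, then $a\in H^2_\nu$.*

*(ii) If $\Omega$ is convex, $a,\rho\in H^2_\nu$, and $\rho\ge0$, then*
$$
\int\big(2\operatorname{div}(\rho\nabla a)\Delta a+|\nabla a|^2\Delta\rho\big)\ge2\int\rho|\nabla^2a|^2 .
$$

*Proof.* (i) We first show that $a$ is continuous. We have $\Delta e^{\pm a}\ge-CG$. On a ball, the functions $\sup e^{\pm a}-e^{\pm a}$ are thus nonnegative supersolutions, up to a source in $L^2$. They are comparable to $\sup a-a$ and $a-\inf a$. Since $2>N/2$, the weak Harnack inequality gives decay of the oscillation of $a$, as in [17, Theorems 8.18 and 8.22]. At the boundary the same argument applies after flattening and even reflection. Hence $a\in C(\overline\Omega)$.

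Let $\xi$ be smooth and supported where $|a-a(x_0)|\le\varepsilon\le1/4$. Testing $\Delta a$ with $(a-a(x_0))\xi^2$ and using $V\subset L^4$ gives $\int|\nabla a|^2\xi^2\le C\varepsilon\|\xi\|_V^2$. A partition of unity by squares then gives, for every $\varepsilon>0$,
$$
\int|\nabla a|^2\xi^2\le\varepsilon\|\nabla\xi\|^2+C_\varepsilon\|\xi\|^2\qquad(\xi\in V). \tag{4.3}
$$

Write $\Delta a=\mathbf b\cdot\nabla a+G_1$, with $|\mathbf b|\le|\nabla a|$ and $|G_1|\le G$. By (4.3) and interpolation, $\|\mathbf b\cdot\nabla z\|\le\varepsilon\|\Delta z\|+C_\varepsilon\|z\|$ on $H^2_\nu$ for every $\varepsilon>0$. For large $\lambda$, the equation
$$\lambda z-\Delta z+\mathbf b\cdot\nabla z=\lambda a-G_1$$
therefore has a solution $z\in H^2_\nu$. Its bilinear form is bounded and coercive on $V$, again by (4.3). Hence $z=a$.

(ii) For smooth $a$, the left side equals
$$
\int\rho\big(\Delta|\nabla a|^2-2\nabla a\cdot\nabla\Delta a\big)-\int_{\partial\Omega}\rho\,\partial_\nu|\nabla a|^2 .
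$$
The bracket is $2|\nabla^2a|^2$. Convexity and $\partial_\nu a=0$ give $\partial_\nu|\nabla a|^2\le0$. The general case follows by density, since $H^2\subset W^{1,4}\cap L^\infty$. ∎

*Proof of Theorem 4.2.* Suppose that $\mu_t(\Gamma)=0$ for a.e. $t$. We show that $\mu=0$.

*Step 1: regularity at fixed time.* By (4.2), $\mu_t$ is a function with $0\le\mu_t\le F^+\mathbf 1_{\{s=0\}}$. On $\{s=0\}$ we have $\nabla w=-\nabla v$ a.e. Hence
$$0\le\mu_t\le\min\{|\nabla w|^2,|\nabla v|^2\}+G$$
for some $G\in L^2(\Omega)$. By (3.2) and Lemma 4.3(i), $w(t)$ and $v(t)$ belong to $H^2_\nu$, and so does $\rho(t)$. Since $\Delta\rho=0$ a.e. on the level set $\{\rho=\kappa\}$, we conclude that
$$
\mu_t\,\Delta\rho(t)=0\quad\text{a.e. in }\Omega. \tag{4.4}
$$

*Step 2: two differential inequalities.* Since $\alpha$ and $h$ are constant,
$$
\int(S\Delta w+f\Delta\rho)=\int\alpha\varphi(4\varphi-h-\rho)|\nabla w|^2\ge\alpha m(3m-h)\|\nabla w\|^2 .
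$$
Using (3.2), (3.3), (4.4), and Lemma 4.3(ii), we obtain
$$
\int(\partial_t\rho\,\Delta w+\partial_tw\,\Delta\rho)\ge\gamma\big(\|\nabla^2w\|^2+\|\nabla w\|^2\big), \tag{4.5}
$$
$$
-\int(\partial_t\rho\,\Delta v+\partial_tv\,\Delta\rho)\ge\gamma\|\nabla^2v\|^2-C\big(\|\nabla w\|^2+\|\nabla v\|^2\big). \tag{4.6}
$$
The left side of (4.5) is at most $\|\partial_t\rho\|\|\Delta w\|+\|\nabla\partial_tw\|\|\nabla\rho\|$, and similarly for (4.6). By Lemma 3.5, it follows that $w,v\in L^2_{\rm loc}(0,T;H^2)$. The same holds for $\rho$, by the Gagliardo–Nirenberg inequality $\|\nabla a\|_{L^4}^2\le C\|a\|_\infty\|a\|_{H^2}$. Consequently
$$
X(t)=-\int\nabla\rho\cdot\nabla w,\qquad Z(t)=\int\nabla\rho\cdot\nabla v
$$
are locally absolutely continuous in $(0,T)$. Their derivatives are the left sides of (4.5) and (4.6).

*Step 3: the endpoints.* Test (1.1) with $\varphi-\varphi_0$ and (2.1) with $q-1$. Since $\mu_t(D)\le B$ and $\varphi_0$ is constant, we get
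$$
\|w(t)-w(0)\|^2+\int_0^t\|\nabla w\|^2\le Ct,\qquad\|v(t)\|^2+\int_t^T\|\nabla v\|^2\le C(T-t). \tag{4.7}
$$
In particular, $\|\nabla w(t_1)\|$ and $\|\nabla v(t_2)\|$ stay bounded along suitable sequences $t_1\to0$ and $t_2\to T$.

Now $X+Z=\int\rho(|\nabla v|^2-|\nabla w|^2)$. Adding (4.5) and (4.6) and integrating over $(t_1,t_2)$ therefore shows that $w$ and $v$ belong to $L^2(0,T;H^2)$. Hence so does $\rho$.

By (4.5), $X$ is nondecreasing. Since $X=\int(w-w(0))\Delta\rho$, (4.7) gives $X^2/t\le C\|\Delta\rho\|^2$. The right side is integrable, so $X(0+)=0$. On the other hand,
$$
X=-\int\rho\big(|\nabla w|^2+\nabla v\cdot\nabla w\big)\le\frac M4\|\nabla v\|^2\le\frac M4\|v\|\|\Delta v\| .
$$
So $(X^+)^2/(T-t)$ is integrable, and $X(T-)\le0$. Thus $X\equiv0$, and (4.5) gives $\nabla w\equiv0$.

By (3.2), $\mu_t$ is then a constant function on $\Omega$. It vanishes on $P$, so $\mu=0$. But then $\rho=\hat\varphi$, and (3.1) forces $\hat\varphi\le c$, contrary to the hypothesis. ∎

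## 5. The optimal strategy for long horizons

If $m\ge\frac12\sup h$, hypothesis (H.3) does not involve $T$, and we can take $\delta=m/M$. Let $\mu^T$ be the optimal strategy for the horizon $T$.

**Theorem 5.1.** *Assume (H.1)–(H.3), with $\alpha,h$ constant, $m\ge h/2$, and $c<h$. There are a measure $\bar\mu$ with the same null sets as $\mathbf 1_D\,dx+\omega$, and constants $C,\lambda>0$, all independent of $T$, such that*
$$
\int_t^{t+1}\|\mu^T_\tau-\bar\mu\|_{TV}\,d\tau\le Ce^{-\lambda\min\{t,T-t\}},\qquad0\le t\le T-1. \tag{5.1}
$$
*In particular, $|\mu^T([0,T]\times E)-T\bar\mu(E)|\le C$ for all Borel sets $E$. The share of the total effort spent on any $E\subset\Gamma$ with $\omega(E)>0$ tends to a positive limit as $T\to\infty$.*

Since $\omega(\Gamma)=|P|$, the last statement applies to $E=\Gamma$ whenever there is a park.

*Proof. Step 1: convergence of the state and the adjoint.* For two extremals on $[t_1,t_2]$, put
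$$\mathcal E=\int r(\zeta-\varepsilon\chi),\qquad\mathcal D=\|\zeta\|_V^2+\|\chi\|_V^2 .$$
We have $|\mathcal E|\le C\min\{1,\mathcal D\}$. For small $\varepsilon$, (3.6) with $C_0=0$ gives $\mathcal E'\le-\gamma\mathcal D\le-2\lambda|\mathcal E|$ for some $\lambda>0$. Hence both $e^{2\lambda t}\mathcal E$ and $e^{-2\lambda t}\mathcal E$ are nonincreasing, and
$$
\gamma\int_t^{t+1}\mathcal D\le\mathcal E(t)-\mathcal E(t+1)\le|\mathcal E(t_1)|e^{-2\lambda(t-t_1)}+|\mathcal E(t_2)|e^{-2\lambda(t_2-t-1)}. \tag{5.2}
$$

Translate the optimal extremal for the horizon $2n$ to $[-n,n]$. By (5.2), the functions $w_n,v_n$ form Cauchy sequences in $L^2_{\rm loc}(\mathbb R;V)$. Lemma 3.6 gives an extremal on $\mathbb R$. By (5.2) it coincides with its time translates, so it is stationary. We denote its components by bars.

Apply (5.2) to the extremal for the horizon $T$ and the stationary one. Apply it also to the extremal for the horizon $T$ and its translate by a small time $\tau$. In the second case, average over $t_1\in(1,2)$ and $t_2\in(T-3,T-2)$. By Lemma 3.5, the integral of $|\mathcal E|$ over these intervals is at most $C\tau^2$. Dividing by $\tau^2$ and letting $\tau\to0$, we obtain, for $2\le t\le T-4$,
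$$
\int_t^{t+1}\big(\|w-\bar w\|_V^2+\|v-\bar v\|_V^2+\|\partial_tw\|^2+\|\partial_tv\|^2\big)\le Ce^{-2\lambda\min\{t,T-t\}} .
$$
By the definition of $F$, it follows that
$$
\int_t^{t+1}\|F-\bar F\|_{L^1}\le Ce^{-\lambda\min\{t,T-t\}}. \tag{5.3}
$$

*Step 2: the stationary measure.* Testing the stationary state equation with $(\bar\varphi-h)^+$ gives $\bar\varphi\le h$. If $\bar\mu=0$, integrating the two equations over $\Omega$ gives $\bar\varphi=h$ and $\bar q=1$. Then $\bar\rho=h>c$, which contradicts (3.1). So $\bar\mu\ne0$.

Since $(-\Delta+\alpha\bar\varphi)(h-\bar\varphi)=\bar\varphi\bar\mu$, the strong maximum principle gives $\bar f>0$ a.e. Also $\bar k\ge0$, because $\bar\varphi\ge h/2$ and $\bar q\le1$. Thus
$$\bar F=\tfrac12\big(|\nabla\bar w|^2+|\nabla\bar v|^2+\bar f+\bar k\big)>0\quad\text{a.e.}$$
Testing (4.1) with $\bar s^-=\max\{-\bar s,0\}$ gives
$$0=\tfrac12\|\nabla\bar s^-\|^2+\int\bar F\bar s^- .$$
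Hence $\bar s=\bar s^+\in V_0$. Testing (4.1) with $\mathcal H\xi$ now yields
$$
\bar\mu=\operatorname{Bal}(\bar F).
$$
In particular, $\bar\mu$ has the same null sets as $\mathbf 1_D\,dx+\omega$.

*Step 3: total variation.* By (4.2), $\operatorname{Bal}(F^+)-\mu_t^T\ge0$. Testing (4.1) with 1 gives $\mu^T_t(D)=\int F$, so this difference has mass $\int F^-$. As $\bar F\ge0$,
$$
\|\mu_t^T-\bar\mu\|_{TV}\le\int F^-+\int|F^+-\bar F|=\|F-\bar F\|_{L^1}.
$$
Together with (5.3), this proves (5.1) for $2\le t\le T-4$. For the remaining $t$, the bound $2B$ suffices. ∎

## 6. Two examples

### 6.1. The marine park of Coclite and Garavello

The data of [11, subsection 5.1] are
$$
\Omega=(0,30)\times(0,20),\quad D=[0,1]\times[0,20],\quad\alpha=0.3,\quad h=2,\quad\varphi_0=1,\quad c=\tfrac1{20},\quad T=10.
$$
All the strategies compared there have $\mu_t(D)=2$, so we take $B=2$.

**Theorem 6.1.** *For these data the optimal strategy exists and is unique. It is independent of the second space variable, uses the whole fleet at almost every time, and gives positive mass to the border $\{1\}\times[0,20]$.*

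*Proof.* We first work on the interval $(0,30)$, with $D=[0,1]$ and $B=0.1$. By the method of images, the Neumann heat kernel at a time $t\le10$ is at most
$$(\pi t)^{-1/2}\sum_{j\in\mathbb Z}e^{-900j^2/t}\le0.565\,t^{-1/2}.$$
The solution without fishing is $\hat\varphi=1+\tanh(0.3t)$. For any strategy, $z=\varphi/\hat\varphi$ lies in $[0,1]$ and satisfies $\partial_tz-\Delta z\ge-\mu$. Duhamel's formula gives
$$
z\ge1-0.113\sqrt t,\qquad\int_0^1z\,dx\ge1-0.1\,t .
$$

In particular, $\varphi\ge0.94$ for $t\le1/4$. For $t\ge1/4$ we have $\varphi\ge1$:

- on $[\frac14,1]$, $\hat\varphi\ge1+0.29t$, so $\varphi\ge1-0.226t+0.887\cdot0.29t>1$;
- on $[1,3]$, $\varphi\ge1.29\cdot0.80>1$;
- on $[3,10]$, $\varphi\ge1.71\cdot0.64>1$.

Since $g'=0.6(1-\varphi)$, Lemma 3.7 applies with $\Lambda=0.009$, $m=0.668>h/3$, and cost $m$.

For the resulting extremal, $-\partial_tp-\Delta p\le\|(g')^+\|_\infty\,p+\mu$. Therefore
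$$
\int_0^1p\,dx\le0.1\,e^{0.009}\int_0^{10}\min\{1,0.565\,t^{-1/2}\}\,dt\le0.101\big(1.13\sqrt{10}-0.565^2\big)<0.33 .
$$
For $t\ge1/4$ this gives $\int_0^1\rho\,dx\ge0.67$. For $t\le1/4$ we use $\rho\ge\hat\varphi(z-p)$ and get
$$\int_0^1\rho\,dx\ge(1+0.29t)(0.67-0.1t)\ge0.67 .$$
Thus $\kappa>m$ and $\mu_t(D)=B$, so the triple is also a complete extremal for $c=1/20$. By the proof of Theorem 4.2, it charges $\{x=1\}$.

Extend $\varphi$ and $q$ constantly in the second variable $y$, and replace $\mu_t$ by $\mu_t\otimes dy$. This measure belongs to $V'$ by the trace inequality. We obtain a complete extremal on the rectangle, with $B=2$ and $\kappa>m$. By Lemma 3.4 it is the unique maximizer among all strategies on the rectangle. ∎

On the interval, the measures $\eta_j$ can be chosen to be functions. The strategies $\mu_n$ of Lemma 3.7 are then functions, and $J(\mu_n)\to J(\mu)$ by (3.7). In this example the supremum of $J$ over functions therefore equals its maximum over measures. It is not attained by a function, and every maximizing sequence of functions converges to a measure that charges the border.

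### 6.2. Loss of uniqueness below one third

**Proposition 6.2.** *Let $\alpha,h,\varphi_0,c$ be constants with $0<c<\varphi_0<h/3$, and put $f_0=\alpha(h-\varphi_0)$. Let $\Omega=(0,L)$, $D=[0,L]$, and $B=f_0L$. If $T$ is small and $L$ is large, then $J$ has more than one maximizer.*

With $m=c$, these data satisfy every requirement of (H.3) except $m>h/3$, and $c$ may be arbitrarily close to $h/3$.

*Proof.* A maximizer exists. Indeed, in one dimension the states are bounded in $L^2V\cap H^1(0,T;V')$, hence precompact in $L^2(0,T;C([0,L]))$. So $J$ is continuous for weak-∗ convergence of strategies.

Suppose that the maximizer is unique. By reflection, strategies correspond to even $2L$-periodic measures on $\mathbb R$. If the optimal one has period $\ell=2L/2^j$, its translate by $\ell/2$ is even, admissible, and optimal. It therefore has period $\ell/2$. By induction, $\mu_t=u(t)\,dx$ with $u\le f_0$.

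It follows that $\varphi\ge\varphi_0$ and $0\le p\le CT$, with $C$ independent of $L$ and of $T\le1$. For small $T$ we get $\rho>c$, so (2.3) gives $u\equiv f_0$. Hence $\varphi\equiv\varphi_0$ and $\rho=\rho(t)=\varphi_0+O(T)$.

Take $0\ne\theta\in C_c^\infty(0,T)$, and for small $\varepsilon$ consider the strategy
$$
\tilde\mu=f_0-\varepsilon\big(\theta'+(\pi^2L^{-2}+\alpha\varphi_0)\theta\big)\cos(\pi x/L).
$$
It has mass $B$ at each time, and $\tilde w-w=\varepsilon\theta\cos(\pi x/L)+O(\varepsilon^2)$ in $C^1$. Identity (3.5) does not use $m>h/3$, and it gives
$$
J(\tilde\mu)-J(\mu)=\frac{\varepsilon^2L}2\int_0^T\theta^2\Big(\frac{\alpha\varphi_0}2(h-4\varphi_0+\rho)-\frac{\pi^2\rho}{L^2}\Big)dt+O(\varepsilon^3).
$$
Since $3\varphi_0<h$, the bracket is positive for small $T$ and large $L$. This contradicts optimality. ∎
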